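# Exact Projection onto Fixed-Matrix Polyhedra by Polynomial-Size Networks, and a Characterization of Exact ReLU Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks (NNs) are increasingly used to solve constrained optimization problems in one forward pass, and their outputs must obey constraints that change with the input. Even for linear constraints, known closed-form guarantees need an interior point, a rank condition, or exponential size. We show that for every fixed integer matrix $A$, a network of size polynomial in the encoding length of $A$ returns the exact Euclidean projection of any real point onto $\{x: Ax\le b\}$, for every real $b$ that makes this set nonempty. The network uses ReLU units and one other Lipschitz unit, $uv/(u+v)$ on nonnegative arguments. With ReLU units and rational weights alone, exponentially many bits can be necessary. The construction comes from a general transfer theorem from Boolean circuits to networks. It also shows that a continuous piecewise-affine function has an exact rational ReLU network of polynomial bit length if and only if polynomial-size Boolean circuits evaluate it and its coefficients have polynomially many bits over a common denominator. In particular, ReLU networks of polynomial size compute the optimal values of weighted matching and assignment problems exactly.

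**Keywords:** constrained optimization, feasibility, projection, ReLU networks, circuit complexity

## 1. Introduction

Power dispatch, network routing, and predictive control all solve one optimization model repeatedly with changing data. A trained NN can replace the solver by a fixed sequence of simple operations. Its predictions, however, may violate the constraints.

Liang et al. (2024) address this difficulty by *homeomorphic projection* (HP). They learn a map from a ball to the constraint set and repair predictions by bisection. Feasibility holds if the map is *valid*, meaning that it sends the center of the ball to a feasible point. Their sufficient condition for validity on all inputs uses a covering of the input set, whose size is exponential in the input dimension. Their optimality bound also grows with the distortion and the error of the map.

This leaves open whether a small network can guarantee feasibility on *every* feasible input with no added loss. The question is unresolved even for linear constraints. There, projection is continuous and piecewise linear, but it can have exponentially many pieces, and a real input can lie arbitrarily close to the boundary between two of them.

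We answer the question for linear constraints with a fixed integer matrix and an input-dependent right-hand side. Networks are evaluated in exact real arithmetic throughout. Our results are as follows.

▷ In Secs. 4 and 5.1, we prove a transfer theorem. Suppose a homogeneous piecewise-linear function has its pieces separated by hyperplanes of polynomial bit length. Then a Boolean circuit evaluating it on integer points of polynomial bit length yields a network, only polynomially larger, that is exact on all real inputs. This characterizes the functions with rational ReLU networks of polynomial bit length.

▷ In Sec. 5.2, we obtain polynomial-size networks for exact projection, strictly convex quadratic programming, and linear programming with a fixed objective. They use ReLU and harmonic units. We also prove exponential lower bounds on the bit length of rational networks that use ReLU alone.

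▷ In Sec. 5.3, we show that ReLU alone suffices for the optimal value over any family of 0/1 polytopes with polynomial-time linear optimization. This settles the cases of weighted matching and assignment, left open by Hertrich and Sering (2023).

**Table 1:** Networks with feasibility or exactness guarantees (see Sec. 2).

| Approach | Scope | Guarantee | Size |
|---|---|---|---|
| HP | ball-homeomorphic sets | feasible if the map is valid | no polynomial bound |
| Gauge mapping | polytopes | feasible given an interior point | polynomial |
| HardNet | affine, full row rank | feasible | polynomial |
| CAffNet | affine | feasible | enumerates constraint subsets |
| Explicit control laws | parametric quadratic programs | exact | grows with the number of pieces |
| Hertrich–Sering | maximum flow, spanning trees | exact | polynomial |
| **This work** | any fixed integer matrix | exact | polynomial, with harmonic units |

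## 2. Related Work

**Feasibility layers.** Gauge mapping (Tabas and Zhang, 2022), HP, and bisection projection (Liang and Chen, 2025) rely on a feasible center for each input. HardNet (Min and Azizan, 2024) gives a closed form under a rank condition. CAffNet (Zhao et al., 2026) removes that condition by examining subsets of constraints. Several of these schemes allow nonlinear constraints or input-dependent matrices, which we do not treat.

**Exact representation.** Every continuous piecewise-affine function is a ReLU network (Arora et al., 2018). General constructions, including those for predictive control (Karg and Lucia, 2020), grow with the number of pieces. Polynomial bounds are known for particular problems, such as spanning trees and arborescences (Fomin et al., 2016), maximum flows (Hertrich and Sering, 2023), and regular matroids (Hertrich et al., 2025). Hertrich and Loho (2024) introduce virtual extended formulations as a route to lower bounds.

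**Simulating Boolean circuits.** Continuous bit extraction fails near rounding thresholds. A known remedy combines several shifted copies by an average or a median (Daskalakis et al., 2009; Lu et al., 2021; Fearnley et al., 2022). Those works use it for approximation. Lemma 4 is a scale-invariant version of this device.

**Algorithms on real inputs.** Tardos (1986) solves linear programs in a number of operations that depends only on the matrix. Frank and Tardos (1987) use lattice reduction to decompose a vector into short integer vectors at decreasing scales. Fournier and Koiran (2000) prove transfer theorems for real machines with addition and comparisons. These algorithms branch or round. We borrow the scale-by-scale use of lattice reduction from Frank and Tardos.

The new ingredient here is a continuous step from one scale to the next that loses no information about the function value. It lets a network finish exactly after a number of stages linear in the dimension.

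## 3. Settings and Open Issue to Address

We study the constraint sets

$$\mathcal K_b=\{x\in\mathbb R^n: Ax\le b\},$$

where $A\in\mathbb Z^{m\times n}$ is fixed and $b\in\mathbb R^m$ is an input. Equalities are written as pairs of inequalities, and $\mathcal K_b$ may have empty interior. We denote a generic network input by $\theta\in\mathbb R^d$ and the maximum norm by $\|\cdot\|$.

**Definition 1 (Networks).** A *unit-weight ReLU network* is a straight-line program on real inputs with gates $u+v$, $u-v$, and $\max\{u,v\}$. A *harmonic network* may also use the harmonic unit

$$u\,\#\,v=\frac{u_+v_+}{u_++v_+},\qquad u_+=\max\{u,0\},$$

with value $0$ when the denominator vanishes. The *size* is the number of gates. A *rational ReLU network* is an ordinary feedforward ReLU network with rational weights and biases. Its *length* is the number of bits in its description.

Since $\max\{u,v\}=u+(v-u)_+$, a unit-weight network is an ordinary ReLU network with weights in $\{0,\pm1\}$, no biases, and proportionally many neurons. The harmonic unit is continuous and 1-Lipschitz in each argument, so it does not hide a branching operation.

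**Definition 2 ($N$-linear functions).** For an integer $N\ge1$, let

$$\mathcal C(\theta)=\{z\in\mathbb R^d:\ a^\top z\ge0\text{ for all }a\in\mathbb Z^d\text{ with }\|a\|_1\le N\text{ and }a^\top\theta\ge0\}.$$

A function $F:\Omega\to\mathbb R$ is *$N$-linear* if, for every $\theta\in\Omega$, we have $\mathcal C(\theta)\subseteq\Omega$ and $F$ agrees on $\mathcal C(\theta)$ with a linear function.

**Proposition 3.** *Each coordinate of the following maps is $N$-linear. In (a) and (b), $\log N$ is polynomial in the encoding length of the fixed data, and the domain is given by $\mathcal K_b\ne\emptyset$.*

- *(a) The map $(b,c)\mapsto\arg\min_{x\in\mathcal K_b}\frac12x^\top Qx+c^\top x$, for a fixed symmetric positive definite integer matrix $Q$.*
- *(b) The map sending $b$ to the lexicographically smallest minimizer of $c^\top x$ over $\mathcal K_b$, for a fixed integer $c$ with $\{x:Ax\le0,\ c^\top x\le0\}=\{0\}$. If $A$ is totally unimodular, this map is integral at integer $b$.*
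- *(c) The support function $\theta\mapsto\max_{v\in\mathcal P}\theta^\top v$ of a polytope with vertices in $\{-W,\dots,W\}^d$, with $N=2dW$.*

Appendix A contains the proof.

### 3.1 Open Issue: Exactness at Polynomial Size

Simulating an algorithm on the leading bits of the input gives a very accurate approximation. This does not ensure feasibility, because $\mathcal K_b$ can be arbitrarily thin or a single point. Reading more bits does not help, because no fixed number of bits determines which linear piece contains a real input. An exact network must resolve arbitrarily small scales using a fixed number of continuous operations.

## 4. Our Peeling Framework

Consider $\theta=(1,\epsilon)$ with $|\epsilon|$ extremely small. Its leading bits show that it is near the first axis, but they do not reveal the sign of $\epsilon$. We replace it by roughly $\theta'=(M|\epsilon|,\epsilon)$, for a large constant $M$. The two points lie in the same linear piece of $F$. Their difference lies on the axis, where the slope of $F$ is known. Moreover, the sign of $\epsilon$ is now visible in the leading bits of $\theta'$.

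We call this step *peeling*. In dimension $d$, we apply it to subspaces of codimension $d,d-1,\dots,0$ in turn.

### 4.1 Selecting a Linear Form

For an integer $M\ge1$ and $\theta\ne0$, define the set of roundings

$$\mathcal Q(\theta)=\big\{q\in\mathbb Z^d:\ \big\|q-M\theta/\|\theta\|\big\|\le1\big\}.$$

**Lemma 4 (Selection).** *Suppose a Boolean circuit of size $S$, counting output bits, maps each integer $q$ with $\|q\|\le M+1$ to a list of integer vectors $c_l(q)$. Put $g_q(z)=\max_l c_l(q)^\top z$. One can construct a unit-weight ReLU network on $(\theta,z)$ whose output, written $\mathrm{Sel}[g_q(z)]$, satisfies*

$$\min_{q\in\mathcal Q(\theta)}g_q(z)\ \le\ \mathrm{Sel}[g_q(z)]\ \le\ \max_{q\in\mathcal Q(\theta)}g_q(z)\tag{1}$$

*whenever $\theta\ne0$ and $\|z\|\le\|\theta\|$. Its size and construction time are polynomial in $d,\log M,S$. For rational vectors $c_l(q)$, the same holds with a harmonic network.*

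Appendix B contains the proof. The rounding chooses only the coefficients, and $z$ itself is never rounded. The output is therefore exact whenever all roundings give the same value.

### 4.2 Locating a Nearby Subspace

Set $N_j=4^{(d+1)(j+1)}N$ for $j=-1,0,\dots,d$. Below, an *integer basis* of a subspace means a vector-space basis made of integer vectors.

We use the polynomial-time LLL algorithm (Lenstra et al., 1982). Suppose a lattice of rank at most $d$ in $\mathbb Z^d$ or $\mathbb Z^{d+1}$ contains $j$ independent vectors of $\ell_1$-norm at most $R$. By their Proposition 1.12, the first $j$ vectors of a reduced basis have $\ell_1$-norm at most

$$\sqrt{d+1}\,2^{(d-1)/2}R\le 2^dR.\tag{2}$$

**Lemma 5.** *Given a rational subspace $V\subseteq\mathbb R^d$ of codimension $j$, one can compute in polynomial time an integer matrix $P_V=P_V^2$ with range $V$, and a verdict on whether $V$ is "admissible." For fixed $N$, both depend only on $V$ and not on its description. There is an integer $K\ge1$, with $\log K$ bounded by a fixed polynomial in $d$ and $\log N$, such that the following hold.*

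- *(a) If $V^\perp$ has an integer basis with $\ell_1$-norms at most $N_{j-1}$, then $V$ is admissible. If $V$ is admissible, then $V^\perp$ has an integer basis with $\ell_1$-norms at most $2^dN_{j-1}$.*
- *(b) If $a_1,\dots,a_j$ is an integer basis of $V^\perp$ with $\ell_1$-norms at most $N_d$, then for all $\theta$,*

$$\|P_V\theta\|\le K\|\theta\|,\qquad \|\theta-P_V\theta\|\le K\max_l|a_l^\top\theta|.$$

Appendix C contains the proof. Starting from $\delta_d=1$, define for $j=d,\dots,0$

$$M_j=\frac{6KN_j}{\delta_j},\qquad \delta_{j-1}=\frac1{4KM_j}.\tag{3}$$

Each step multiplies $1/\delta_j$ by $24K^2N_j$. Hence every $M_j$ is an integer with polynomially many bits.

At stage $j$, we attach a matrix $P_q$ to each $q\in\mathbb Z^d$. We reduce the lattice $\{(a,a^\top q):a\in\mathbb Z^d\}$ by LLL and take its first $j$ basis vectors $(a_l,a_l^\top q)$. Let $V_q$ be the common kernel of these $a_l$. We set $P_q=P_{V_q}$ if $V_q$ is admissible, and $P_q=0$ otherwise.

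### 4.3 The Peeling Step

---

**Algorithm 1** Stage $j$. Every selection uses $\mathcal Q(\theta)$ with $M=M_j$.

**Input:** $\theta\in\Omega$. **Output:** a new point $\theta'$ and an increment $\Delta$.

1. Measure the small scale: $r=\min\{\|\theta\|,\ \mathrm{Sel}[\,\|\theta-P_q\theta\|\,]\}$.
2. Form thresholds: $y_i=\mathrm{Sel}[(|q_i|+1)\,r]$.
3. Take the excess: $z_i=(\theta_i-y_i)_+-(-\theta_i-y_i)_+$.
4. Peel: $\theta'_i=\theta_i-\mathrm{Sel}[(P_qz)_i]$.
5. Record: $\Delta=\mathrm{Sel}\big[\sum_i\big(F(P_q(q+e_i))-F(P_qq)\big)z_i\big]$.

---

Here $e_i$ is the $i$-th unit vector. In Step 5, a Boolean circuit evaluates $F$ at integer points of norm at most $K(M_0+2)$. It may return any value outside $\Omega$.

We measure progress by the space of approximate integer relations,

$$\mathcal R_j(\theta)=\operatorname{span}\{a\in\mathbb Z^d:\ \|a\|_1\le N_j,\ |a^\top\theta|\le\delta_j\|\theta\|\}.$$

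We call $\theta$ *$j$-regular* if $\theta=0$ or $\dim\mathcal R_j(\theta)\le j$. Every point is $d$-regular, and only $0$ is $(-1)$-regular.

**Proposition 6.** *Let $F:\Omega\to\mathbb R$ be $N$-linear and rational at integer points. If $\theta\in\Omega$ is $j$-regular, with $0\le j\le d$, then stage $j$ returns a $(j-1)$-regular point $\theta'\in\mathcal C(\theta)$, and*

$$F(\theta)=F(\theta')+\Delta.$$

Appendix D contains the proof. It rests on a dichotomy. Near an admissible subspace, all roundings find that same subspace, so the peeling is exact. Away from all admissible subspaces, the roundings may disagree, but then $z=0$ and their disagreement has no effect.

## 5. Performance Analysis

### 5.1 Exactness and Network Size

**Theorem 7 (Transfer).** *There is a polynomial $p$ with the following property. Let $F:\Omega\to\mathbb R$ be $N$-linear, with $\Omega\subseteq\mathbb R^d$. Suppose a Boolean circuit of size $S$ returns $F(v)$ as a fraction for all $v\in\Omega\cap\mathbb Z^d$ with $\|v\|\le2^{p(d,\log N)}$. Then:*

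- *a harmonic network computes $F$ exactly at every real point of $\Omega$;*
- *if $F$ is integral at integer points, a unit-weight ReLU network does so.*

*The size and construction time are polynomial in $d$, $\log N$, and $S$.*

For ReLU networks this leads to a full characterization. Let $F_d:\mathbb R^d\to\mathbb R$ be a sequence of continuous functions, each with finitely many affine pieces. Consider three conditions.

- **(E)** Boolean circuits of size $\mathrm{poly}(d,\ell)$ evaluate $F_d$ on rational inputs of length $\ell$.
- **(B)** Every coefficient of every piece is rational with $\mathrm{poly}(d)$ bits.
- **(D)** These coefficients have a common denominator with $\mathrm{poly}(d)$ bits.

**Theorem 8 (Characterization).** *The functions $F_d$ have exact rational ReLU networks of length $\mathrm{poly}(d)$ if and only if (E), (B), and (D) hold. Under (E) and (B) alone, they have exact harmonic networks of size $\mathrm{poly}(d)$, with the constant $1$ as an extra input.*

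Appendix E proves both theorems. We add two **remarks**. First, the number of pieces plays no role. Second, neither convexity nor a strongly polynomial algorithm is required. The evaluation algorithm may branch, round, or use the ellipsoid method.

### 5.2 Feasibility and Optimality

**Theorem 9 (Exact projection).** *Given $A\in\mathbb Z^{m\times n}$, one can construct in polynomial time a harmonic network $\Pi$ with the following property. For every $\tilde x\in\mathbb R^n$ and every $b\in\mathbb R^m$ with $\mathcal K_b\neq\emptyset$, the output $\Pi(\tilde x,b)$ is the Euclidean projection of $\tilde x$ onto $\mathcal K_b$. In particular, it is feasible, and*

$$\|\Pi(\tilde x,b)-x^*\|_2\le\|\tilde x-x^*\|_2\qquad\text{for every }x^*\in\mathcal K_b.$$

*The maps in Proposition 3(a) and (b) also have exact harmonic networks constructible in polynomial time. If $A$ is totally unimodular, unit-weight ReLU networks suffice for the map in (b) and for finding an $\ell_1$-nearest feasible point.*

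Appendix F contains the proof. We compare this with the two guarantees of HP, for this class of constraints.

First, Theorem 10 of Liang et al. (2024) bounds the final error by $\epsilon_{\rm pre}+\mathrm D\,(2\epsilon_{\rm inn}+\epsilon_{\rm pre}+\epsilon_{\rm bis})$. The three errors come from prediction, the learned map, and bisection, and $\mathrm D$ is the distortion. Theorem 9 gives the bound $\epsilon_{\rm pre}$, for any objective.

Second, validity can be obtained without covering the input set. Suppose the sets $\mathcal K_b$ are bounded and $A$ has no zero row. Applied to $\max\{t:Ax+t\mathbf 1\le b\}$, Theorem 9 returns an interior point of $\mathcal K_b$ whenever one exists. Translating a learned homeomorphism so that it sends the origin to this point makes it valid and preserves its distortion.

The harmonic unit cannot be replaced by short rational ReLU networks.

**Proposition 10.** *For every $k\ge1$, the following exist, each with encoding length $\mathrm{poly}(k)$.*

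- *(a) A linear system with a fixed matrix and a right-hand side affine in $\theta$, feasible for all $\theta\in[0,1]^k$, such that every rational ReLU network returning a feasible point for all these $\theta$ has length at least $2^k-1$.*
- *(b) A full-dimensional simplex in $\mathbb R^{3k+1}$ such that every rational ReLU network for the Euclidean projection onto it has length at least $4^k-1$.*

The proof, in Appendix G, counts denominators. A similar use of divisibility appears in proof complexity (Alekseev, 2021).

### 5.3 Combinatorial Optimization

**Corollary 11.** *Let $\mathcal P_d\subset\mathbb R^d$ be polytopes whose vertices are integer vectors with $\mathrm{poly}(d)$ bits. Suppose $\max_{v\in\mathcal P_d}\theta^\top v$ is computable for integer $\theta$ in polynomial time, or by polynomial-size circuits. Then unit-weight ReLU networks of size $\mathrm{poly}(d)$ compute it for all real $\theta$.*

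This is Theorem 7 applied to Proposition 3(c). It has three consequences.

**Matching and flows.** The corollary covers the assignment problem and weighted matching in general graphs (Edmonds, 1965). It also covers the minimum cost of a flow as a function of the costs, for fixed integer capacities and demands. For fixed integer costs, Theorem 9 gives an optimal flow as a function of the capacities and demands.

**Differences of linear programs.** Hertrich and Loho (2024) show that a ReLU network of size $S$ for the support function of $\mathcal P$ yields polytopes $\mathcal P',\mathcal P''$ with $\mathcal P+\mathcal P'=\mathcal P''$, each a projection of a polyhedron with $O(S)$ inequalities. Thus the matching polytope has polynomial virtual extension complexity. Its ordinary extension complexity is exponential (Rothvoss, 2017).

**A barrier to lower bounds.** If $\mathrm{NP}\subseteq\mathrm{P/poly}$, the corollary applies to weighted maximum cut. A superpolynomial lower bound on the size of exact ReLU networks for that function would therefore prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

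### 5.4 Scalability and Limitations

**Scalability.** The networks contain simulated lattice reduction and simulated solvers. Their size is a polynomial of high degree, and we claim no practical speedup. We do not analyze floating-point error or training.

**Limitations.** Theorem 9 needs linear constraints with a fixed matrix. Proposition 10 bounds the bit length of rational networks, and does not bound the number of neurons when arbitrary real weights are allowed.

## 6. Conclusions and Future Directions

For linear constraints with a fixed integer matrix, a polynomial-size network of ReLU and harmonic units can project exactly on all feasible inputs. For ReLU alone, exact representation with polynomially many bits is determined by Boolean complexity and the arithmetic of the coefficients. It remains open whether arbitrary real weights can replace the harmonic unit at polynomial size, and whether networks of practical size exist for structured families such as power networks.

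## Appendix A. Proof for Proposition 3

**(a)** Fix $\theta=(b,c)$ in the domain. By the KKT conditions and Carathéodory's theorem, there is a set $I$ of independent rows such that the minimizer $x$ and some $\mu\ge0$ satisfy

$$Qx+A_I^\top\mu=-c,\qquad A_Ix=b_I.$$

This system is nonsingular, so it defines linear maps $x_I(\cdot)$ and $\mu_I(\cdot)$ of the input. For $\theta'=(b',c')$, consider the inequalities $\mu_I(\theta')\ge0$ and $b'-Ax_I(\theta')\ge0$.

Multiply them by the absolute determinant of the system. By Cramer's rule they become integer inequalities with $\ell_1$-norms at most some $N$ of polynomial bit length, independent of $I$. They hold at $\theta$, and hence on $\mathcal C(\theta)$. There, $x_I(\theta')$ is feasible and satisfies the KKT conditions, so it is the minimizer.

**(b)** The assumption implies that $A$ has full column rank and that $c^\top x>0$ for every nonzero $x$ with $Ax\le 0$. Put $c_\epsilon=c+(\epsilon,\dots,\epsilon^n)$. For each feasible right-hand side, the lexicographic minimizer is the unique minimizer of $c_\epsilon^\top x$ for all small $\epsilon>0$.

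Fix $b$. As there are finitely many bases, some basis $I$ is primal feasible for $b$ and dual feasible for $c_\epsilon$ along a sequence $\epsilon\to0$. Dual feasibility does not involve $b$. Primal feasibility for $b'$ reads

$$|\det A_I|\,(b'-AA_I^{-1}b'_I)\ge0.$$

These are integer inequalities of polynomial bit length, so they hold on $\mathcal C(b)$ for a suitable $N$. The map therefore equals $A_I^{-1}b'_I$ on $\mathcal C(b)$. If $A$ is totally unimodular, $A_I^{-1}$ is integral.

**(c)** Let $v$ be an optimal vertex for $\theta$. For every vertex $v'$ we have $\|v-v'\|_1\le2dW$ and $(v-v')^\top\theta\ge0$. Hence $v$ remains optimal on $\mathcal C(\theta)$. ∎

## Appendix B. Proof for Lemma 4

Zero, minima, and absolute values are available from the basic gates. Multiplication by a fixed integer takes logarithmically many additions. Compute $s=\|\theta\|>0$. We represent a bit by a value in $\{0,s\}$.

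**Shifted copies.** Let $T=2d+1$. For $t=0,\dots,T-1$, put

$$\alpha_{it}=M\theta_i/s+M+t/T\in[0,2M+1).$$

Call $t$ *good* if the fractional part of $\alpha_{it}$ is at least $1/T$ for every $i$. Each $i$ excludes exactly one $t$, so at least $d+1$ copies are good. For each $t$, the vector with entries $q_i=\lfloor\alpha_{it}\rfloor-M$ lies in $\mathcal Q(\theta)$.

**Extracting bits.** The network computes

$$u=Ts\,\alpha_{it}=TM\theta_i+(TM+t)s.$$

For $k=\lceil\log_2(2M+1)\rceil,\dots,0$, it sets

$$\beta_k=\min\{s,(u-2^kTs)_+\},\qquad u\leftarrow u-2^kT\beta_k.$$

Consider a good copy. Inductively, $u=Ts\alpha$, where $0\le\alpha<2^{k+1}$ and $\alpha$ has the same fractional part as $\alpha_{it}$. If $\alpha<2^k$, then $\beta_k=0$. Otherwise $\alpha-2^k\ge1/T$, so $\beta_k=s$. Thus the $\beta_k$ represent the binary digits of $q_i+M$.

**Running the circuit.** On $\{0,s\}$, the operations AND, OR, and NOT are $\min$, $\max$, and $\beta\mapsto s-\beta$. A good copy therefore obtains the bits of every $c_l(q)$. We write each integer as a difference of two nonnegative binary numbers.

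**Multiplying.** If $|\zeta|\le s$ and $\beta$ represents a bit, then $\max\{-\beta,\min\{\zeta,\beta\}\}$ is the product of that bit and $\zeta$. Doubling and adding these products gives each $c_l(q)^\top z$ exactly. Taking maxima gives $g_q(z)$.

**Dividing.** This step is needed only for rational coefficients. The circuit scales each numerator and denominator by a power of two so that all denominators lie in a common range $[2^B,2^{B+1})$. A denominator $h$ with lower digits $h_k$ then satisfies

$$h=1+\sum_{k<B}(1+h_k)2^k.$$

Let $0\le\zeta\le s$. Since $u\,\#\,u=u/2$ for $u\ge0$, the network can form

$$\zeta_k=2^{-k}\big(\zeta-\tfrac12h_k\zeta\big)=\frac{\zeta}{(1+h_k)2^k}.$$

The harmonic unit adds reciprocals, so $\zeta\,\#\,\zeta_0\,\#\cdots\#\,\zeta_{B-1}=\zeta/h$. This also holds for $\zeta=0$. A signed argument is split into its positive and negative parts. The quotient has absolute value at most $s$, so it can then be multiplied by the numerator.

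**Combining.** The network outputs the median of the $2d+1$ copies, using a sorting network of minima and maxima. At least $d+1$ of the values lie in the interval in (1). The median therefore does too, whatever the other copies return. Every part has polynomial size. ∎

## Appendix C. Proof for Lemma 5

Compute the reduced row echelon basis of $V^\perp$ and multiply it by its least common denominator. The resulting $j\times d$ integer matrix $E$ depends only on $V$.

A deterministic polynomial-time Hermite normal form algorithm (Kannan and Bachem, 1979) gives a unimodular $U$ with $EU=[H\ \ 0]$, where $H$ is nonsingular. The last $d-j$ columns of $U$ span $V$. The first $j$ rows of $U^{-1}$ form a lattice basis of $V^\perp\cap\mathbb Z^d$. Set

$$P_V=U\operatorname{diag}(0_j,I_{d-j})\,U^{-1}.$$

Apply LLL to those $j$ rows. Declare $V$ admissible if all resulting vectors have $\ell_1$-norm at most $2^dN_{j-1}$. Then (a) follows from (2). For $j=0$, the space $V=\mathbb R^d$ is admissible and $P_V=I$.

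Under the hypothesis of (b), the matrix $E$ has encoding length polynomial in $d$ and $\log N$. So does $P_V$. Hence $\|P_V\theta\|\le K_0\|\theta\|$ for a uniform integer $K_0$ of polynomial bit length.

For $j\ge1$, choose a nonsingular $j\times j$ submatrix of the matrix with rows $a_l^\top$. Its determinant is a nonzero integer, and its cofactors have absolute value at most $N_d^{j-1}$. Cramer's rule gives a vector $w$ with

$$a_l^\top w=a_l^\top\theta\ \text{ for all }l,\qquad \|w\|\le dN_d^d\max_l|a_l^\top\theta|.$$

Since $\theta-w\in V$, we have $\theta-P_V\theta=w-P_Vw$. Thus $K=(1+K_0)\,dN_d^d$ works. For $j=0$, both sides of the second inequality are $0$. ∎

## Appendix D. Proof for Proposition 6

If $\theta=0$, every gate returns $0$ and the claim holds. Otherwise write $s=\|\theta\|$, $M=M_j$, and $\lambda=Mr/s$.

By (1), $0\le r\le s$. Every $q\in\mathcal Q(\theta)$ satisfies $M|\theta_i|/s\le|q_i|+1\le M|\theta_i|/s+2$. Therefore

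$$\lambda|\theta_i|\le y_i\le\lambda|\theta_i|+2r.\tag{4}$$

In particular $y_i\ge0$ and $\|z\|\le s$, so Lemma 4 applies to every selection in the stage. We call the integer vectors in the definition of $\mathcal R_j$ its *generators*.

### D.1 No Admissible Subspace Is Close

Suppose $\|\theta-P_V\theta\|\ge s/M$ for every admissible $V$ of codimension $j$. Then $j\ge1$. We have $\|\theta-P_q\theta\|\ge s/M$ for every $q$, including those with $P_q=0$. So $r\ge s/M$ and $\lambda\ge1$. By (4), $z=0$. Hence $\theta'=\theta$ and $\Delta=0$.

Suppose $\mathcal R_{j-1}(\theta)$ had $j$ independent generators. Their common kernel $V$ would be admissible by Lemma 5(a). Lemma 5(b) would give

$$\|\theta-P_V\theta\|\le K\delta_{j-1}s=s/(4M),$$

a contradiction. Thus $\theta'$ is $(j-1)$-regular.

### D.2 An Admissible Subspace Is Close

Now suppose $V$ is admissible of codimension $j$ and $\|w\|<s/M$, where $P=P_V$ and $w=\theta-P\theta$.

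**Step 1: All roundings find $V$.** Take an integer basis of $V^\perp$ with $\ell_1$-norms at most $2^dN_{j-1}$. Each member $a$ satisfies

$$|a^\top\theta|=|a^\top w|\le\|a\|_1s/M\le\delta_js.$$

So $V^\perp\subseteq\mathcal R_j(\theta)$. Since $\theta$ is $j$-regular,

$$\mathcal R_j(\theta)=V^\perp.\tag{5}$$

Let $q\in\mathcal Q(\theta)$. For the same basis vectors, $|a^\top q|\le\|a\|_1+M|a^\top\theta|/s\le2\|a\|_1$. The lattice attached to $q$ thus contains $j$ independent vectors of $\ell_1$-norm at most $3\cdot2^dN_{j-1}$.

By (2), each of its first $j$ reduced vectors $(\hat a,\hat a^\top q)$ has $\ell_1$-norm at most $3\cdot4^dN_{j-1}\le N_j$. Consequently,

$$|\hat a^\top\theta|\le\frac sM\big(|\hat a^\top q|+\|\hat a\|_1\big)\le\frac{N_js}{M}\le\delta_js.$$

By (5), these $j$ independent vectors $\hat a$ span $V^\perp$. Hence $V_q=V$ and $P_q=P$ for every $q\in\mathcal Q(\theta)$. By (1),

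$$r=\|w\|,\qquad 0\le\lambda<1,\qquad\theta'=\theta-Pz.$$

**Step 2: Signs are stable outside $V^\perp$.** Let $a\notin V^\perp$ be an integer vector with $\|a\|_1\le N_j$. By (5) and (3), $M|a^\top\theta|/s>\delta_jM=6KN_j$. Therefore, for every $\eta$ with $\|\eta\|\le3K$,

$$a^\top(M\theta/s+\eta)\ \text{ has the sign of }a^\top\theta\text{ and absolute value above }3KN_j.\tag{6}$$

**Step 3: The new point lies in $\mathcal C(\theta)$.** The $i$-th entry of $\theta-z$ has the sign of $\theta_i$, or is zero, and has absolute value $\min\{|\theta_i|,y_i\}$. By (4) and $\lambda<1$, we can write $\theta-z=\lambda\theta+\xi$ with $\|\xi\|\le2r$. Hence

$$\theta'=w+P(\theta-z)=\lambda\theta+(1-\lambda)w+P\xi.$$

If $r=0$, then $\theta'=0\in\mathcal C(\theta)$. If $r>0$, then

$$\theta'=r\,(M\theta/s+\eta)\quad\text{with }\|\eta\|\le1+2K\le3K.\tag{7}$$

Consider an integer $a$ with $\|a\|_1\le N$. If $a\in V^\perp$, then $a^\top\theta'=a^\top\theta$, because $\theta-\theta'\in V$. Otherwise, (6) and (7) show that $a^\top\theta'$ has the sign of $a^\top\theta$. So $\theta'\in\mathcal C(\theta)$.

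**Step 4: The increment is exact.** Let $q\in\mathcal Q(\theta)$, and let $v$ be $Pq$ or $P(q+e_i)$. Then $v\in V$, and

$$\|v-M\theta/s\|\le M\|w\|/s+2K\le3K.$$

So $a^\top v=0$ for $a\in V^\perp$, and (6) applies to all other integer $a$ with $\|a\|_1\le N$. It follows that $v\in\mathcal C(\theta)\subseteq\Omega$.

Let $f$ be a linear function that agrees with $F$ on $\mathcal C(\theta)$. Then

$$\sum_i\big(F(P(q+e_i))-F(Pq)\big)z_i=f(Pz)=f(\theta)-f(\theta')=F(\theta)-F(\theta').$$

This value is the same for all $q\in\mathcal Q(\theta)$. By (1), it equals $\Delta$.

**Step 5: One relation disappears.** If $r=0$, then $\theta'=0$ is $(j-1)$-regular. This always happens for $j=0$, where $P=I$.

Suppose $r>0$. By (7), $\|\theta'\|\le(M+3K)r\le2Mr$. Every generator $a$ of $\mathcal R_{j-1}(\theta')$ therefore satisfies

$$|a^\top\theta'|\le2Mr\,\delta_{j-1}=r/(2K).$$

By (6) and (7), this forces $a\in V^\perp$. If there were $j$ independent generators, they would form an integer basis of $V^\perp$. Since $\theta'-P\theta'=w$, Lemma 5(b) would give

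$$r=\|\theta'-P\theta'\|\le K\cdot r/(2K)=r/2,$$

which is impossible. Hence $\dim\mathcal R_{j-1}(\theta')\le j-1$. ∎

## Appendix E. Proofs for Theorems 7 and 8

### E.1 Theorem 7

Choose $p$ so that $K(M_0+2)\le2^{p(d,\log N)}$. Run stages $j=d,\dots,0$ in sequence, feeding each the point returned by the previous one.

The input is $d$-regular. By Proposition 6, all points stay in $\Omega$, and the last is $(-1)$-regular, hence zero. Since $F(0)=0$, the sum of the $d+1$ increments is $F(\theta)$.

Each stage uses $2d+2$ selections. The coefficients of each are computed by polynomial-time integer algorithms and at most $d+1$ calls to the given circuit. They therefore have Boolean circuits constructible in polynomial time, and Lemma 4 gives the size bound.

Only Step 5 can involve noninteger coefficients. If $F$ is integral at integer points, we round the circuit's answers to integers, which changes no queried value in $\Omega$. No harmonic unit is then used. ∎

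### E.2 Theorem 8

**Necessity.** Let $h$ be the product of the denominators of all network parameters. Fix an activation pattern. By induction over the neurons, each is an affine function of the input with coefficients in $h^{-1}\mathbb Z$. Indeed, a neuron introduces only the denominators of its own parameters.

The coefficients are bounded by the product, over neurons and the output, of one plus the sum of the absolute parameter values. This gives (B) and (D). The same bounds control all intermediate values on a rational input, so direct evaluation gives (E).

**Sufficiency.** A continuous piecewise-affine function on $\mathbb R^d$ is a maximum of minima of its own pieces (Ovchinnikov, 2002). Write $F_d=\max_i\min_{l\in S_i}f_l$. Extend each piece to a linear function $\tilde f_l(\theta,t)$ with $\tilde f_l(\theta,1)=f_l(\theta)$, and set

$$\tilde F=\max_i\min_{l\in S_i}\tilde f_l\qquad\text{on }\Omega=\{(\theta,t):t\ge0\}.$$

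By (B), each difference $\tilde f_l-\tilde f_{l'}$ has a positive multiple that is an integer form of $\ell_1$-norm at most some $N=2^{\mathrm{poly}(d)}$. A weak ordering of the $\tilde f_l$ at a point of $\Omega$ thus persists on its cone $\mathcal C$. So does the inequality $t\ge0$. Hence $\tilde F$ is $N$-linear.

For rational $t>0$, we evaluate $\tilde F(\theta,t)=tF_d(\theta/t)$ using (E). For integer $\theta$, no integer form of $\ell_1$-norm at most $N$ changes sign at $(\theta,t)$ as $t$ ranges over $(0,1/N)$. So $\tilde F(\theta,\cdot)$ is affine on $[0,1/N)$, and

$$\tilde F(\theta,0)=2\tilde F\big(\theta,\tfrac1{3N}\big)-\tilde F\big(\theta,\tfrac2{3N}\big).$$

Thus $\tilde F$ has polynomial-size circuits on the required integer points. Apply Theorem 7 and set $t=1$ to obtain the harmonic network.

If (D) holds with common denominator $h$, apply the integral case to $h\tilde F$. Then set $t=1$ and scale the output by $1/h$. The result is a rational ReLU network of polynomial length. ∎

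## Appendix F. Proof for Theorem 9

Linear programs and convex quadratic programs with rational data can be solved exactly in polynomial time (Kozlov et al., 1979). A lexicographic minimizer takes $n+1$ linear programs. So Proposition 3 and Theorem 7, applied to each coordinate, give networks for the maps in (a) and (b). The integral case of Theorem 7 applies to (b) when $A$ is totally unimodular.

Euclidean projection is the case $Q=I$ and $c=-\tilde x$. The distance bound holds because projection onto a closed convex set is nonexpansive and fixes $x^*$.

An $\ell_1$-nearest feasible point is $\tilde x+u-v$, where $(u,v)$ minimizes $\mathbf 1^\top(u+v)$ subject to

$$Au-Av\le b-A\tilde x,\qquad u,v\ge0.$$

This program satisfies the hypothesis of Proposition 3(b). Its matrix is totally unimodular whenever $A$ is. ∎

## Appendix G. Proof for Proposition 10

Let $h$ be the product of the denominators in a rational ReLU network. By Appendix E.2, its outputs at integer inputs lie in $h^{-1}\mathbb Z$. Suppose these outputs include $1/q$ for all $q=1,\dots,R$. Then

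$$h\ge\operatorname{lcm}(1,\dots,R)\ge2^{R-1},$$

where the second inequality is proved in Farhi (2009). The network thus has length at least $R-1$.

**(a)** Use variables $x,y_0,\dots,y_{k-1}$ and the constraints

$$0\le y_i\le x\le1,\qquad y_i\le\theta_i,\qquad x-y_i\le1-\theta_i,\qquad x+\sum_i2^iy_i=1.$$

For $\theta\in\{0,1\}^k$, the unique solution has $y_i=\theta_ix$ and $x=1/(1+\sum_i2^i\theta_i)$. So we may take $R=2^k$. The feasible inputs form a convex set, which therefore contains $[0,1]^k$.

**(b)** Let $a$ have first entry $a_0=1$, followed by three copies of each of $1,2,\dots,2^{k-1}$. Consider the simplex $\{x\ge0:a^\top x\le1\}$.

For an index set $I\ni0$, let $\tilde x$ agree with $a$ on $I$ and vanish elsewhere. Put $q=\sum_{i\in I}a_i^2$. The point

$$\tilde x/q=\big(\tilde x-(1-1/q)\,a\big)_+$$

satisfies $a^\top x=1$ and the KKT conditions, so it is the projection of $\tilde x$. Its first coordinate is $1/q$. By base-four expansion, $q$ takes every value in $\{1,\dots,4^k\}$. So we may take $R=4^k$. ∎
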